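\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{0/1-Extensions of 0/1-Polytopes Beyond Dimension 4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oelze, Vandaele and Weltge showed that every 0/1-polytope of dimension at most 4 has a minimum size extension that is a 0/1-polytope and projects bijectively on vertices.
We prove that their bound on the dimension is sharp, and that in large dimensions the 0/1-requirement alone has an exponential price.
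We construct 0/1-polytopes of extension complexity $n^{O(1)}$ that are not the image, under any real affine map, of a 0/1-polytope with fewer than $2^{n/3}$ facets.
The same lower bound holds for extensions with integer vertices whose coordinates lie between $0$ and $2^{2^{n/4}}$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A polytope with many facets may be the shadow of a polytope with few facets.
To be precise, an \emph{extension} of a polytope $P$ is a polytope $Q$ together with an affine map $\pi$ such that $\pi(Q)=P$.
Its \emph{size} is the number of facets of $Q$, and the least possible size is the \emph{extension complexity} $\xc(P)$.
Admitting unbounded $Q$, or only linear $\pi$, leads to the same number~\cite{OVW}.

If $P$ is a $0/1$-polytope, one would like $Q$ to be a $0/1$-polytope too, since the additional variables then have a combinatorial meaning.
Oelze, Vandaele and Weltge~\cite{OVW} computed the extension complexities of all $0/1$-polytopes of dimension at most $4$ and found that this costs nothing there.
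Each of these polytopes has a minimum size extension that is \emph{nice}: $Q$ is a $0/1$-polytope, and $\pi$ maps its vertices bijectively onto those of $P$.
They left open whether such extensions exist in all dimensions.

We give two answers.
First, their result holds in dimension $d$ if and only if $d\le4$.
We exhibit a $5$-dimensional $0/1$-polytope without a nice minimum size extension, and a $6$-dimensional one for which no minimum size extension is a $0/1$-polytope at all (Theorem~\ref{thm:small}).
Second, and mainly, we construct $0/1$-polytopes of extension complexity $n^{O(1)}$ for which every extension with $m$ facets and vertices in $\{0,\dots,H\}^q$ satisfies
\[
 m^2\log_2(mH)>2^{n-4}
\]
(Theorem~\ref{thm:main}).
In particular, the least size of a $0/1$-extension is not polynomially bounded in the extension complexity.
Here $\pi$ may have arbitrary real coefficients, and vertices of $Q$ may be mapped anywhere in $P$.

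The closest earlier work is that of Pashkovich and Weltge~\cite{PW}.
They showed that every minimum size extension of a heptagon in general position has a \emph{hidden} vertex, that is, one whose image is not a vertex.
Their examples are not $0/1$-polytopes.
Exponential lower bounds are known for other restricted extensions, such as uncapacitated flow polytopes~\cite{FP} and simple polytopes~\cite{KW}, but these classes do not contain all $0/1$-polytopes.
For matrices, the nonnegative rank can grow if the factors have to be rational~\cite{CKMSW,Shitov} or integral~\cite{GW}.
An extension with $0/1$-vertices, however, makes only one of the two factors of a slack matrix integral.
Any single denominator can be moved into the other factor.

Our construction therefore involves exponentially many denominators at once.
For every $n$-bit prime $p$, a slack matrix of our polytope has a block of columns that admits no small nonnegative factorization unless one divides by $p$.
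All blocks share the same rows.
A small $0/1$-extension yields a factorization in which each row divides by only few primes, and this will be a contradiction.
To analyze a single block, we adapt the lifting technique of Pitassi and Robere~\cite{PR}, who separated monotone span programs over fields of different characteristic.

Section~\ref{sec:upper} describes how to turn certain linear relaxations into $0/1$-polytopes with small extensions.
Section~\ref{sec:lower} develops the lower bounds.
In Section~\ref{sec:results}, we construct the polytopes and prove both theorems.

\subsection{Notation}
We write $[k]:=\{1,\dots,k\}$ and $\Delta_k:=\{g\in\R^k_+:\sum_i g_i=1\}$.
The falling factorial is $(a)_j:=a(a-1)\cdots(a-j+1)$, and $\one_C$ is the indicator function of a set $C$.
Functions on $\{0,1\}^N$ are identified with multilinear polynomials.
A \emph{subcube of codimension $j$} arises from $\{0,1\}^N$ by fixing $j$ coordinates.
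For a prime $p$, a rational number is \emph{$p$-integral} if $p$ does not divide its denominator.
Such numbers can be reduced to the field $\F_p$.

\section{Geometric Upper Bounds}
\label{sec:upper}

\noindent
We begin with the quantities to be compared.

\begin{definition}
For a $0/1$-polytope $P$, let $\xc_{01}(P)$ be the least size of an extension $(Q,\pi)$ in which $Q$ is a $0/1$-polytope.
As in~\cite{OVW}, let $\xc^*(P)$ be the least size of a nice extension.
\end{definition}

\noindent
Thus $\xc(P)\le\xc_{01}(P)\le\xc^*(P)$, and none of these exceeds the number of facets of $P$.
Our upper bounds use Balas' inequality~\cite{Balas}
\begin{equation}
\label{eq:balas}
 \xc\big(\conv(P_1\cup\dots\cup P_k)\big)\le\sum\nolimits_{i=1}^k(\xc(P_i)+1).
\end{equation}

\subsection{Absorbing Fractional Points}
A relaxation of a set of $0/1$-points usually has fractional vertices, and cutting them off is expensive.
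We instead add further $0/1$-points whose convex hull absorbs them.
This has to be done without destroying the valid inequalities needed for the lower bound.

\begin{theorem}
\label{thm:absorb}
Let $\Lambda\ge2$ be an integer, let $T\in\Z^{d\times r}$ and $U\in\Z^{d\times s}$ have entries in $[-\Lambda,\Lambda]$, and let $u_1,\dots,u_s$ be the columns of $U$.
Let
\[
 R\subseteq\{(v,g)\in[0,1]^r\times\Delta_s: Tv=Ug\}
\]
be a nonempty polytope with the following property:
\begin{itemize}
\item[$(*)$] If $(v,g)\in R$ and $v^*\in\{0,1\}^r$ satisfy $\varepsilon:=\|v-v^*\|_\infty<1/\Lambda$, then there is a $g^*$ with $(v^*,g^*)\in R$ and $g\ge(1-\Lambda\varepsilon)g^*$.
\end{itemize}
Then there are a $0/1$-polytope $P$ and an affine map $\varphi$ with integer coefficients such that
\begin{itemize}
\item[a)] $\xc(P)\le\xc(R)+16\Lambda^2drs$,
\item[b)] $\varphi(P)\subseteq\conv\{u_1,\dots,u_s\}$, and
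\item[c)] for each $(v,g)\in R$ with $v\in\{0,1\}^r$, some vertex of $P$ is mapped to $Tv$.
\end{itemize}
\end{theorem}

\begin{proof}
For $v\in\R^r$, let $\iota(v)$ be the vector consisting of $d$ blocks, where for each $j\in[r]$ block $b$ contains $3\Lambda^2+T_{b,j}$ copies of $v_j$ and $3\Lambda^2$ copies of $1-v_j$.
It has $q\le7\Lambda^2dr$ coordinates.
For $x\in\R^q$, let $\varphi(x)_b$ be the sum of block $b$ minus $3\Lambda^2r$.
Then $\varphi(\iota(v))=Tv$.
Each set
\[
 W_e:=\{x\in[0,1]^q:\varphi(x)=u_e\},\qquad e\in[s],
\]
is a product of hypersimplices, and hence a $0/1$-polytope with at most $2q$ facets.
Put $W:=\conv(W_1\cup\dots\cup W_s)$ and
\[
 P:=\conv\big(W\cup\{\iota(v):(v,g)\in R\}\big).
\]
Part a) follows from~\eqref{eq:balas}, and b) follows from $Tv=Ug$.
Part c) holds because every $0/1$-point in $P\subseteq[0,1]^q$ is a vertex.
It remains to write $\iota(v)$, for $(v,g)\in R$, as a convex combination of $0/1$-points of $P$.

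We claim that $\iota(v)\in W$ whenever $v\in[0,1]^r$ and $g\in\Delta_s$ satisfy $Tv=Ug$ and some $v_j$ lies in $[1/\Lambda,1-1/\Lambda]$.
To see this, select $2\Lambda^2$ copies of $v_j$ in each block.
Obtain $x^e$ from $\iota(v)$ by adding $(u_e-Ug)_b/(2\Lambda^2)$ to the selected coordinates of block $b$, for all $b$.
No coordinate changes by more than $1/\Lambda$, so $x^e\in W_e$.
Since $\sum_e g_ex^e=\iota(v)$, the claim follows.

If the claim does not apply to $(v,g)\in R$, there are $v^*$, $\varepsilon$ and $g^*$ as in~$(*)$.
If $\varepsilon=0$, then $\iota(v)$ is a $0/1$-point.
Otherwise, set $\theta:=\Lambda\varepsilon\in(0,1)$ and
\[
 v':=v^*+(v-v^*)/\theta,\qquad g':=g^*+(g-g^*)/\theta.
\]
Then $Tv'=Ug'$, and $g'\in\Delta_s$ by~$(*)$.
Moreover, $v'\in[0,1]^r$ and $\|v'-v^*\|_\infty=1/\Lambda$.
The claim gives $\iota(v')\in W$, and we have $\iota(v)=(1-\theta)\iota(v^*)+\theta\iota(v')$.
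\end{proof}

\section{Combinatorial Lower Bounds}
\label{sec:lower}

\noindent
This section contains an elementary count of facets, which suffices in small dimensions, and the two ingredients of the exponential bound.

\subsection{Counting Facets}
If $(Q,\pi)$ is an extension of $P$, then the preimage of a proper face $P'$ of $P$ is a proper face of $Q$ and an extension of $P'$.
Hence $\xc(P)\ge\xc(P')+1$.
If $\xc(P')$ is large, the preimage even has to be a facet.
This argument appears in~\cite[Lemma~3]{PW}, and we combine it with a count of projected inequalities.

\begin{proposition}
\label{prop:count}
Let $P\subseteq\R^d$ be a full-dimensional polytope with at least $k+6$ facets.
Suppose that $k$ of them, given by $f_1,\dots,f_k\ge0$, have extension complexity at least $k+4$.
If $P$ has an extension $(Q,\pi)$ of size at most $k+5$, then $P$ has exactly $k+6$ facets and $Q$ has exactly $k+5$.
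Moreover, in suitable affine coordinates, $\pi(x,t)=x$ and
\[
 Q=\{(x,t)\in\R^d\times\R: f_1(x),\dots,f_k(x)\ge0,\ A_j(x)\le t\le B_i(x)\ \forall\, i\in[3],\,j\in[2]\},
\]
where the six affine functions $B_i-A_j$ define the remaining facets of $P$.
\end{proposition}

\begin{proof}
We may assume that $Q\subseteq\R^d\times\R^\kappa$ is full-dimensional and $\pi(x,t)=x$.
As $P$ has more facets than $Q$, we have $\kappa\ge1$.
A face of $Q$ of codimension at least $2$ has at most $k+3$ facets.
Thus $f_1,\dots,f_k$ define facets of $Q$.
Let the other facets be given by $h_l(x)+\langle a_l,t\rangle\ge0$ for $l\in[r]$, where $r\le5$.
Since $Q$ is bounded, the $a_l$ span $\R^\kappa$.
So the pointed cone
\[
 C:=\{\lambda\in\R^r_+:\textstyle\sum_l\lambda_la_l=0\}
\]
has dimension at most $r-\kappa$, and it has at most five facets.
By Farkas' lemma, $P$ is described by $f_1,\dots,f_k\ge0$ and one inequality $\sum_l\lambda_lh_l\ge0$ for each extreme ray of $C$.
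Hence $C$ has at least six extreme rays, which is impossible if $\dim(C)\le3$.
Therefore $r=5$ and $\kappa=1$.
If $r_+$ of the numbers $a_l$ are positive and $r_-$ are negative, then $C$ has $r_+r_-+5-r_+-r_-$ extreme rays.
This forces $\{r_+,r_-\}=\{2,3\}$ and gives exactly six rays.
Replacing $t$ by $-t$ if necessary, we obtain the stated form.
\end{proof}

\subsection{Denominators}
Yannakakis~\cite{Yannakakis} showed that extensions yield nonnegative factorizations.
We need to keep track of the denominators in his argument.

\begin{proposition}
\label{prop:denominators}
Let $P$ be a polytope with $\dim(P)\ge1$, and let $(Q,\pi)$ be an extension of size $m$ with vertices in $\{0,\dots,H\}^q$.
Then there are nonnegative integer-valued functions $\sigma_1,\dots,\sigma_m$ on the vertices of $P$ with the following property.
If an affine function $f$ takes nonnegative integer values on the vertices of $P$, then $f=\sum_l\lambda_l\sigma_l$ on these vertices, where the $\lambda_l$ are nonnegative rationals with a common denominator of at most $(mH)^{2m^2}$.
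\end{proposition}

\begin{proof}
By deleting coordinates, we may assume that $Q$ is full-dimensional, so that $q<m$.
For the $l$th facet, choose affinely independent vertices $w_1,\dots,w_q$ on it.
With the appropriate sign, the facet is defined by
\[
 h_l(w):=\pm\det(w_2-w_1,\dots,w_q-w_1,w-w_1)\ge0.
\]
On the vertices of $Q$, the values of $h_l$ are integers of at most $(mH)^m$.
For each vertex $x$ of $P$, fix a vertex $w$ of $Q$ with $\pi(w)=x$ and put $\sigma_l(x):=h_l(w)$.

Since $Q$ is a polytope of positive dimension, Farkas' lemma shows that $f\circ\pi$ is a nonnegative combination of the $h_l$.
Thus the equations $f(x)=\sum_l\lambda_l\sigma_l(x)$, one for each vertex $x$, have a solution $\lambda\ge0$.
Their data are integral, whatever $\pi$ is.
By Cramer's rule, a basic feasible solution has a common denominator of at most $m!\,(mH)^{m^2}\le(mH)^{2m^2}$.
\end{proof}

\subsection{Factorizations Modulo a Prime}
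\label{sec:modp}
Let $N$ be a positive integer and $L:=N^3$.
A \emph{table} is a matrix $c\in\{0,1\}^{N\times L}$.
For $y\in[L]^N$ we write
\[
 c[y]:=(c_{1,y_1},\dots,c_{N,y_N})\in\{0,1\}^N.
\]
Given $F\colon\{0,1\}^N\to\Z_{\ge0}$, we study the matrix with rows $c$, columns $y$ and entries $F(c[y])$.

\begin{definition}
A subcube is \emph{positive} if $F>0$ on all of its points.
We call $F$ \emph{$D$-hard modulo a prime $p$} if there is an $\F_p$-linear functional $\cE$ on the functions $\{0,1\}^N\to\F_p$ such that $\cE[F]\ne0$, while $\cE[\one_C]=0$ for all positive subcubes $C$ of codimension at most $D$.
\end{definition}

\noindent
Rectangles in the support of the matrix are linked to positive subcubes by the next lemma.
It is a variant of the rectangle lemma of Garg, G\"o\"os, Kamath and Sokolov~\cite{GGKS}, which builds on~\cite{GPW}; see also~\cite{LMMPZ}.

\begin{lemma}
\label{lem:rectangle}
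Let $N$ be sufficiently large, $h\in[N]$ and $Y\subseteq[L]^N$.
One can declare at most a $2^{-h}$ fraction of all tables and at most a $2^{-h}$ fraction of $[L]^N$ to be \emph{exceptional} such that the following holds.
For each non-exceptional $y\in Y$ there is a set $I\subseteq[N]$ with $|I|<h$ such that, for each non-exceptional table $c$,
\[
 \{\xi\in\{0,1\}^N:\xi_I=c[y]_I\}\subseteq\{c[y']:y'\in Y\}.
\]
\end{lemma}

\noindent
A proof is given in Appendix~\ref{app}.
We combine the lemma with Razborov's rank method~\cite{Razborov}, in the form developed by Pitassi and Robere~\cite{PR}.
The argument has to survive the loss of a constant fraction of the rows and columns.

\begin{theorem}
\label{thm:lifting}
Let $N$ be sufficiently large, let $h\in[N]$, and let $F$ be $2h$-hard modulo $p$.
Let $\cC$ contain at least three quarters of all tables.
Suppose that
\[
 F(c[y])=\sum\nolimits_{l=1}^m\lambda_l(c)\,\sigma_l(y)\qquad\forall\,c\in\cC,\ y\in[L]^N,
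\]
where all $\lambda_l(c)$ and $\sigma_l(y)$ are nonnegative and $p$-integral.
Then $m>2^{h-2}$.
\end{theorem}

\begin{proof}
Assume that $m\le2^{h-2}$.
Apply Lemma~\ref{lem:rectangle} to the support of each $\sigma_l$ and delete all exceptional tables and columns.
There remain a set $\cC'\subseteq\cC$ of at least half of all tables and a set $Y^*$ of at least $\frac34L^N$ columns.
All linear algebra below is over $\F_p$.

Define $\Phi(\xi):=(-1)^{\xi_1+\dots+\xi_N}\cE[\one_{\{\xi\}}]$.
By M\"obius inversion, for any function $f$, the coefficient of $\prod_{j\in J}\xi_j$ in $\Phi f$ is
\[
 (-1)^{|J|}\,\cE\big[f\cdot\one_{\{\xi\,:\,\xi_j=0\ \forall j\notin J\}}\big].
\]
Thus $\Phi F$ has degree $N$.
If $C$ is a positive subcube of codimension less than $h$, then $\Phi\one_C$ has degree less than $N-h$.
Indeed, setting at most $h$ coordinates to zero turns $C$ into the empty set or a positive subcube of codimension at most $2h$.

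Let $\cV$ be spanned by the monomials in the entries of $c$ that contain at most one entry from each row of $c$.
Let $\cV'$ be spanned by those of degree less than $N-h$.
Then
\[
 \dim\cV=(L+1)^N,\qquad \dim\cV'=\sum_{j>h}\binom Nj L^{N-j}\le L^NN^{-2h}.
\]
The functions $\Theta_y(c):=(\Phi F)(c[y])$ lie in $\cV$.
They are linearly independent, because the only monomial of degree $N$ in $\Theta_y$ is $\prod_jc_{j,y_j}$.
Let $\rho$ be the dimension of the space spanned by the restrictions to $\cC'$ of the $\Theta_y$ with $y\in Y^*$.

First, we bound $\rho$ from below.
Choose $\dim\cV$ tables whose evaluations form a basis of the dual of $\cV$.
As $\cV$ is invariant under flipping entries of $c$, flipping the same set of entries in all these tables gives another such basis.
For a uniformly random set of entries, on average at least half of the new tables lie in $\cC'$.
So restriction to $\cC'$ has a kernel of dimension at most $\frac12\dim\cV$ on $\cV$, and
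\[
 \rho\ge\tfrac34L^N-\tfrac12(L+1)^N\ge\tfrac15L^N.
\]

Second, we bound $\rho$ from above.
Let $y\in Y^*$ and $\sigma_l(y)>0$, and take the set $I$ from Lemma~\ref{lem:rectangle}.
Let $\chi_{l,y}$ be the sum of the indicators of all positive subcubes that fix exactly the coordinates in $I$.
If $c\in\cC'$ and $\lambda_l(c)>0$, then $F(c[y'])>0$ for all $y'$ in the support of $\sigma_l$, by nonnegativity.
The lemma then gives $\chi_{l,y}(c[y])=1$.
Reducing the factorization modulo $p$ and multiplying by $\Phi(c[y])$, we get
\[
 \Theta_y(c)=\sum_{l\,:\,\sigma_l(y)>0}\sigma_l(y)\,\lambda_l(c)\,(\Phi\chi_{l,y})(c[y])\qquad\forall\,c\in\cC'.
\]
The last factor, as a function of $c$, lies in $\cV'$.
Hence all these restrictions lie in $\lambda_1\cV'+\dots+\lambda_m\cV'$, and $\rho\le mL^NN^{-2h}$.
Together, the two bounds give $m\ge N^{2h}/5>2^{h-2}$, a contradiction.
\end{proof}

\section{Constructions \& Results}
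\label{sec:results}

\noindent
We first locate the dimension in which the result of~\cite{OVW} ceases to hold, and then turn to the size of the gap.

\subsection{Dimensions 5 and 6}
Consider the affine functions
\[
 A_1=0,\quad A_2=x_1-x_2,\qquad B_1=1-x_2-x_6,\quad B_2=1-x_3,\quad B_3=x_1-x_2+x_3.
\]
Let $Q_6\subseteq\R^6\times\R$ be defined by the ten inequalities
\[
 0\le x_4\le x_1,\quad 0\le x_5\le x_2,\quad x_6\ge0,\quad A_1,A_2\le t\le B_1,B_2,B_3.
\]
Eliminating $t$ shows that its projection $P_6\subseteq[0,1]^6$ is given by
\begin{gather*}
 0\le x_4\le x_1,\quad 0\le x_5\le x_2,\quad x_6\ge0,\\
 x_1+x_6\le1,\quad x_2+x_6\le1,\quad 0\le x_3\le1,\quad 0\le x_1-x_2+x_3\le1.
\end{gather*}
This system is totally unimodular.
Indeed, omit the unit rows, keep one copy of $x_1-x_2+x_3$, and negate the column of $x_6$.
What is left is the arc-node incidence matrix of a digraph together with a unit column for $x_3$.
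Hence $P_6$ is a $0/1$-polytope.

For $d=3,4,5$, let $P_d\subseteq\R^d$ be the face $x_{d+1}=\dots=x_6=0$ of $P_6$, and let $Q_5$ be the face $x_6=0$ of $Q_6$.
Then $P_3$ is an octahedron, $P_4$ is the wedge of $P_3$ over the facet $x_1=0$, and $P_5$ is the wedge of $P_4$ over the facet $x_2=0$.
So $P_3,P_4,P_5$ have $8,9,10$ facets.
Since $P_5$ is a facet of $P_6$, the latter has $11$.
For the general effect of wedges on extension complexity, see Liu~\cite[Theorem~3]{Liu}.
The prism that appears below also governs Padrol's classification of polytopes with few vertices or facets~\cite{Padrol}.

\begin{theorem}
\label{thm:small}
For $d\in\{5,6\}$, the polytope $Q_d$ is the only minimum size extension of $P_d$, up to affine isomorphisms that commute with the projections.
Moreover,
\[
 \xc(P_5)=9<10=\xc^*(P_5)\qquad\text{and}\qquad\xc(P_6)=10<11=\xc_{01}(P_6).
\]
\end{theorem}

\begin{proof}
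We apply Proposition~\ref{prop:count} four times.
With $k=0$ it gives $\xc(P_3)\ge6$.
The facets $x_4=0$ and $x_4=x_1$ of $P_4$ are copies of $P_3$, so $k=2$ gives $\xc(P_4)\ge8$.

The substitutions $x_4\mapsto x_1-x_4$ and $x_5\mapsto x_2-x_5$, as well as
\[
 (x_1,\dots,x_5)\mapsto(x_2,x_1,1-x_3,x_5,x_4),
\]
are symmetries of both $P_5$ and $P_6$.
They permute the four facets given by $0\le x_4\le x_1$ and $0\le x_5\le x_2$ transitively.
In $P_5$ these facets are copies of $P_4$, so $k=4$ gives $\xc(P_5)\ge9$.
In $P_6$ each of them has a copy of $P_4$ as a proper face, and hence extension complexity at least $9$.
Together with the facet $P_5$, this allows $k=5$ and gives $\xc(P_6)\ge10$.
The extensions $Q_5$ and $Q_6$ attain these bounds.

Now take any minimum size extension of $P_d$, with functions $A'_j,B'_i$ as in Proposition~\ref{prop:count}.
Since $B_1,B_2,B_3,A_2$ are linearly independent, the six functions $B_i-A_j$ generate a $4$-dimensional cone over a triangular prism, whose triangles correspond to $j=1,2$.
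The functions $B'_i-A'_j$ generate the same six rays.
In particular, they span a $4$-dimensional space and so label the vertices of this prism in the same manner.
After renumbering, we thus have $B'_i-A'_j=\gamma_{i,j}(B_i-A_j)$ with $\gamma_{i,j}>0$.
The four generators of a quadrilateral face satisfy a unique linear relation up to scaling, and its coefficients are $1,-1,-1,1$ in both families.
So all $\gamma_{i,j}$ equal one number $\gamma$.
Hence $(x,t)\mapsto(x,\gamma t+A'_1(x))$ maps $Q_d$ onto the given extension.

The face $x_1=x_2=0$ of $Q_5$ is the triangle $0\le t\le\min\{x_3,1-x_3\}$.
Its vertex $x_3=t=\frac12$ is hidden, so $\xc^*(P_5)>9$.
The face $x_1=x_2=0$, $t=B_3$ of $Q_6$ is the trapezoid
\[
 0\le x_3\le\tfrac12,\qquad 0\le x_6\le1-x_3.
\]
Every $2$-dimensional face of a $0/1$-polytope is a triangle or a parallelogram, so $\xc_{01}(P_6)>10$.
Finally, $P_5$ and $P_6$ are nice extensions of themselves, of sizes $10$ and $11$.
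\end{proof}

\begin{corollary}
The equation $\xc(P)=\xc^*(P)$ holds for all $d$-dimensional $0/1$-polytopes if and only if $d\le4$.
For every $d\ge6$, some $d$-dimensional $0/1$-polytope satisfies $\xc(P)<\xc_{01}(P)$.
\end{corollary}

\begin{proof}
The case $d\le4$ is the result of~\cite{OVW}.
For $d>6$, take iterated $0/1$-pyramids over $P_6$.
Each step raises $\xc$ by at most one.
It raises $\xc_{01}$ by at least one, since the base is a proper face and faces of $0/1$-polytopes are $0/1$-polytopes.
\end{proof}

\subsection{One Function for Every Prime}
Let $n\ge9$, $D:=2n$ and $k:=4D$.
Let $p=\sum_{i=0}^{n-1}p_i2^i$ be an integer with binary digits $p_i$ and $p_{n-1}=1$, not yet assumed to be prime.
For $0\le i<n$ and $j\in[k]$, introduce $0/1$-variables $x_{i,j}$ and set
\[
 \tau_i:=\sum\nolimits_{j=1}^k(2x_{i,j}-1),\qquad \tau_n:=\tau_0,\qquad E_i:=2\tau_{i+1}-\tau_i+(2p_i-1)\tau_0.
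\]
By telescoping,
\begin{equation}
\label{eq:telescope}
 \sum\nolimits_{i=0}^{n-1}2^iE_i=2p\,\tau_0.
\end{equation}
Thus the equations $E_i=0$ imply $\tau_0=0$, but this derivation divides by $p$.

We now split the $E_i$ into pieces with few variables.
Without cancelling terms, write $E_i=\sum_{a=1}^{4k}z_{i,a}$, where each $z_{i,a}$ has the form $\pm(2x-1)$ for one of the variables $x$.
This variable does not depend on $p$, and the sign depends only on the digit $p_i$.
Note that $E_i=0$ if and only if $[4k]$ has a perfect matching that pairs opposite values of $z_{i,\cdot}$.
To encode such matchings, introduce $0/1$-variables $\nu_{i,a,b}$ for $a\in[4k]$ and $b\in[4k-1]$, meant to indicate that the partner of $a$ is at most $b$.
With $\nu_{i,a,0}:=0$ and $\nu_{i,a,4k}:=1$, define
\[
 G_{i,a,b}:=(\nu_{i,a,b}-\nu_{i,a,b-1})z_{i,a}+(\nu_{i,b,a}-\nu_{i,b,a-1})z_{i,b},\qquad a,b\in[4k].
\]
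These $K:=16nk^2$ functions involve at most six variables each and take values in $\{-2,\dots,2\}$.
Moreover, $\sum_{a,b}G_{i,a,b}=2E_i$ holds identically.
Let $N=O(n^3)$ be the total number of variables, and put
\begin{equation}
\label{eq:Fint}
 F_p:=2\tau_0+\sum\nolimits_{i,a,b}G_{i,a,b}^2.
\end{equation}
With $\alpha_i:=2^{i-1}/p\in(0,\frac12]$, equation~\eqref{eq:telescope} yields $2\tau_0=\sum_{i,a,b}\alpha_iG_{i,a,b}$, and so
\begin{equation}
\label{eq:Fpos}
 F_p=\sum_{i,a,b}\ \sum_{\eta=\pm1}\frac{1+\eta\alpha_i}{2}\,\big(G_{i,a,b}^2+\eta G_{i,a,b}\big).
\end{equation}
Thus $F_p$ takes nonnegative integer values, and it vanishes exactly where all $G_{i,a,b}$ do.

\begin{proposition}
\label{prop:hard}
If $p$ is prime, then $F_p$ is $D$-hard modulo $p$.
\end{proposition}

\begin{proof}
We work in $\F_p$.
Since $p>2k$, all denominators below are invertible.
By~\eqref{eq:telescope}, the $n$ linear forms $E_i$ in $\tau_0,\dots,\tau_{n-1}$ are dependent, so they have a common zero $t\ne0$.
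We have $t_0\ne0$, since otherwise $2t_{i+1}=t_i$ would give $t=0$.

First, we treat functions of $x$ alone, using the moments of Grigoriev's knapsack functional~\cite{Grigoriev}.
With $r_i:=(t_i+k)/2$, define a linear functional by
\[
 \cE_0\Big[\prod_i\prod_{j\in J_i}x_{i,j}\Big]:=\prod_i\frac{(r_i)_{|J_i|}}{(k)_{|J_i|}}.
\]
For $0\le j<k$ we have
\[
 (j-r_i)\frac{(r_i)_j}{(k)_j}+(k-j)\frac{(r_i)_{j+1}}{(k)_{j+1}}=0.
\]
This says that $\cE_0[(\tau_i-t_i)f]=0$ for all monomials $f$ of degree less than $k$.
Hence $\cE_0[\tau_0]=t_0$, and
\begin{equation}
\label{eq:kill}
 \cE_0[E_if]=0\quad\text{whenever $f$ depends on fewer than $k$ variables.}
\end{equation}

Second, we include the variables $\nu$.
Call the pairs $(i,a)$ \emph{positions}.
A \emph{matching} $M$ consists of a set $M_i$ of disjoint two-element subsets of $[4k]$ for each $i$.
An edge $\{a,b\}\in M_i$ covers the positions $(i,a)$ and $(i,b)$.
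Put
\[
 w_M:=\prod_i\frac1{(2k)_{|M_i|}}\prod_{\{a,b\}\in M_i}\frac{1-z_{i,a}z_{i,b}}2.
\]
Let $J$ be a set of at most $D$ variables.
We say that $J$ \emph{mentions} $(i,a)$ if it contains some $\nu_{i,a,b}$.
Let $\cM(J)$ be the set of matchings that cover all mentioned positions and in which every edge covers a mentioned position.
If $f$ depends only on $J$ and $M\in\cM(J)$, obtain a function $f_M$ of $x$ by giving the $\nu$-variables in $J$ their intended values for $M$.
Then $w_Mf_M$ depends on at most $2|J|$ variables.
Define
\[
 \cE_J[f]:=\sum\nolimits_{M\in\cM(J)}\cE_0[w_Mf_M].
\]

We claim that this value does not change if $|J|<D$ and a variable is added to $J$.
We may assume that a new position $(i,a)$ is mentioned.
A matching $M\in\cM(J)$ that covers $(i,a)$ keeps its term.
Any other $M$ is replaced by all matchings $M+ab$, where $(i,b)\ne(i,a)$ is uncovered, and $f_{M+ab}=f_M$.
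Exactly $2k-z_{i,a}E_i/2$ indices $b\in[4k]$ satisfy $z_{i,b}\ne z_{i,a}$.
Wherever $w_M\ne0$, exactly $|M_i|$ of them are covered.
Therefore
\[
 \sum\nolimits_b w_{M+ab}=w_M\Big(1-\frac{z_{i,a}E_i}{2(2k-|M_i|)}\Big),
\]
and the claim follows from~\eqref{eq:kill}, as $2|J|+1<k$.
Now let $\cE$ agree with $\cE_J$ on the monomial with variable set $J$ if $|J|\le D$, and let it vanish on all other monomials.
By the claim, $\cE[f]=\cE_J[f]$ whenever $f$ depends only on $J$ and $|J|\le D$.

Finally, let $f$ be the indicator of a positive subcube $C$ that fixes a set $J$ of at most $D$ variables.
Suppose that $w_Mf_M$ is nonzero at some $x$, for some $M\in\cM(J)$.
It depends on at most $2D=k/2$ variables, so we can change the others to achieve $\tau_i=0$ over $\Z$ for all $i$.
Then all $E_i$ vanish, and each $M_i$ extends to a perfect matching that pairs opposite values.
With the corresponding $\nu$, we obtain a point of $C$ at which all $G_{i,a,b}$ vanish.
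This contradicts the positivity of $C$.
Hence $\cE[\one_C]=0$.

Each $G_{i,a,b}^2$ is a linear combination of indicators of subcubes of codimension at most $6$ on which $G_{i,a,b}\ne0$.
These subcubes are positive, so~\eqref{eq:Fint} gives $\cE[F_p]=2t_0\ne0$.
\end{proof}

\subsection{Large Dimensions}
It remains to place all functions $F_p$ in a single $0/1$-polytope.

\begin{theorem}
\label{thm:main}
For all sufficiently large $n$ there is a $0/1$-polytope $\widehat P_n$ with $\xc(\widehat P_n)\le n^{O(1)}$ such that every extension of size $m$ with vertices in $\{0,\dots,H\}^q$ satisfies
\[
 m^2\log_2(mH)>2^{n-4}.
\]
In particular, $m\ge2^{n/3}$ if $H\le2^{2^{n/4}}$, and so $\xc^*(\widehat P_n)\ge\xc_{01}(\widehat P_n)\ge2^{n/3}$.
\end{theorem}

\begin{proof}
Number the $N$ variables of the functions $F_p$, and use the notation of Section~\ref{sec:modp}.
Identify the multilinear polynomials of degree at most $6$ in the entries of a table with their coefficient vectors in $\R^d$, where $d=n^{O(1)}$.
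For each integer $p\in[2^{n-1},2^n)$ and each $y\in[L]^N$, let $F_{p,y}\in\Z^d$ be the function $c\mapsto F_p(c[y])$.
We set up the data for Theorem~\ref{thm:absorb}.

\emph{The matrix $T$.}
A \emph{pattern} prescribes the values of between one and seven of the parameters $p_0,\dots,p_{n-1},y_1,\dots,y_N$.
There are $r=n^{O(1)}$ patterns.
Let $v(p,y)\in\{0,1\}^r$ indicate those matched by $(p,y)$.
These vectors are exactly the $0/1$-solutions of the following system $\Sigma$:
\begin{itemize}
\item For each parameter, the variables of the patterns prescribing only this parameter sum to $1$, and $v_{[p_{n-1}=1]}=1$.
\item If $\omega$ consists of the one-parameter patterns $\omega_1,\dots,\omega_j$ with $j\ge2$, then $v_\omega\le v_{\omega_l}$ for all $l$, and $v_\omega\ge1-\sum_l(1-v_{\omega_l})$.
\end{itemize}
By~\eqref{eq:Fint}, $F_{p,y}$ is a sum of $k+K$ polynomials with bounded integer coefficients, each determined by a fixed set of at most seven parameters.
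Hence $F_{p,y}=Tv(p,y)$ for a fixed integer matrix $T$ with entries of absolute value $O(K)$.

\emph{The matrix $U$.}
Its $s=n^{O(1)}$ columns are indexed by the tuples $e=(i,a,b,\eta,\omega)$, where $\eta=\pm1$ and $\omega$ prescribes exactly $p_i$ and those $y_j$ for which variable $j$ occurs in the definition of $G_{i,a,b}$.
These data determine the function
\[
 u_e\colon c\mapsto K\big(G_{i,a,b}^2+\eta G_{i,a,b}\big)(c[y]).
\]
It is nonnegative on all tables and has integer coefficients of absolute value $O(K)$.
Put
\[
 g(p,y)_e:=v(p,y)_\omega\cdot\frac{1+\eta\alpha_i}{2K}.
\]
Then $g(p,y)\in\Delta_s$, and $Ug(p,y)=F_{p,y}$ by~\eqref{eq:Fpos}.

\emph{The relaxation $R$.}
Let $R$ consist of all $(v,g)\in[0,1]^r\times\Delta_s$ such that $v$ satisfies $\Sigma$, $Tv=Ug$, and there are $\alpha\in[0,\frac12]$ and $\beta_0,\dots,\beta_{n-1}\in\R$ with
\begin{gather}
 |\beta_i|\le v_{[p_i=1]},\quad |\beta_i-\alpha|\le1-v_{[p_i=1]}\quad\forall\,i,\qquad \sum\nolimits_i2^i\beta_i=2^{n-2},\label{eq:divide}\\
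 Kg_e\ge\tfrac12\big(1+\eta\,2^{i-n+1}\alpha\big)-(1-v_\omega)\quad\forall\,e=(i,a,b,\eta,\omega).\label{eq:weights}
\end{gather}
Clearly $\xc(R)=n^{O(1)}$.
The choice $\alpha=2^{n-2}/p$ and $\beta_i=p_i\alpha$ shows that $R$ contains all points $(v(p,y),g(p,y))$.

Choose an integer $\Lambda=n^{O(1)}$ that is at least $8$, at least $r$, and at least the absolute value of every entry of $T$ and $U$.
To verify~$(*)$, let $(v,g)\in R$ and $v^*\in\{0,1\}^r$ with $\varepsilon=\|v-v^*\|_\infty<1/\Lambda$.
The system $\Sigma$ has coefficients in $\{0,\pm1\}$ and integer right-hand sides.
Since $r\varepsilon<1$, the integer point $v^*$ satisfies it too.
Thus $v^*=v(p,y)$ for some $(p,y)$, and we put $g^*:=g(p,y)$.
By~\eqref{eq:divide}, $|\beta_i-p_i\alpha|\le\varepsilon$ for all $i$.
Hence $|p\alpha-2^{n-2}|\le2^n\varepsilon$, and so $|\alpha-2^{n-2}/p|\le2\varepsilon$.
If $g^*_e>0$, then $v_\omega\ge1-\varepsilon$ and $Kg^*_e\ge\frac14$, and~\eqref{eq:weights} gives
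\[
 Kg_e\ge Kg^*_e-2\varepsilon\ge(1-8\varepsilon)Kg^*_e.
\]
This proves~$(*)$.
Let $\widehat P_n$ and $\varphi$ be the polytope and the map from Theorem~\ref{thm:absorb}.
By part a), $\xc(\widehat P_n)\le n^{O(1)}$.

\emph{The lower bound.}
For a table $c$, let $f_c(x)$ be the value of the polynomial $\varphi(x)$ at $c$.
This is an affine function of $x$ with integer coefficients, and it is nonnegative on $\widehat P_n$ by part b).
By part c), there are vertices $x^{p,y}$ of $\widehat P_n$ with
\[
 f_c(x^{p,y})=F_p(c[y])\qquad\text{for all $c$, $p$ and $y$.}
\]
Suppose that some extension satisfies $m^2\log_2(mH)\le2^{n-4}$.
Proposition~\ref{prop:denominators} yields
\[
 F_p(c[y])=\sum\nolimits_{l=1}^m\lambda_l(c)\,\sigma_l(x^{p,y})
\]
with nonnegative integers $\sigma_l(x^{p,y})$ and nonnegative rationals $\lambda_l(c)$.
The latter do not depend on $p$ and have a common denominator $\delta_c$ with $\log_2\delta_c\le2^{n-3}$.
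So $\delta_c$ has at most $2^{n-3}/(n-1)$ prime divisors in $[2^{n-1},2^n)$.
By the prime number theorem, this interval contains at least $2^{n-1}/(n-1)$ primes when $n$ is large.
By averaging, one of these primes $p$ divides $\delta_c$ for at most a quarter of all tables.
For the other tables, all $\lambda_l(c)$ are $p$-integral.
Proposition~\ref{prop:hard} and Theorem~\ref{thm:lifting} with $h=n$ now give $m>2^{n-2}$, a contradiction.
\end{proof}

\section{Outlook}

\noindent
The equality $\xc=\xc^*$ found in~\cite{OVW} holds exactly up to dimension $4$.
In general, there are a constant $\gamma>0$ and $0/1$-polytopes $P$ of arbitrarily large extension complexity with
\[
 \xc_{01}(P)\ge2^{\xc(P)^\gamma}.
\]
Only the constant $\gamma$ can be improved here, since a $0/1$-polytope has at most $2^{\dim(P)}$ vertices and hence $\xc^*(P)\le2^{\xc(P)}$.
Our value of $\gamma$ is small, and we have not tried to optimize it.

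Two further questions are not settled by our arguments.
The first is whether the weaker equality $\xc=\xc_{01}$ holds in dimension $5$; it is true below and false above.
The second is whether $\xc^*(P)$ can be superpolynomial in the least size of a $0/1$-extension without hidden vertices.
This would measure the price of bijectivity alone.

\appendix
\section{Proof of Lemma~\ref{lem:rectangle}}
\label{app}

\noindent
We use Janson's inequality~\cite[Theorem~2.14]{JLR} in the following form.
Choose the elements of a finite set independently at random, and let $X$ count the members of a family of nonempty subsets $S_y$ that are chosen entirely.
Then
\[
 \Pr[X=0]\le\exp\big(-(\mathbb EX)^2/(2\overline\Delta)\big),
\]
where $\overline\Delta$ is the sum of $\Pr[S_y\cup S_{y'}\text{ is chosen entirely}]$ over all ordered pairs $(y,y')$ with $S_y\cap S_{y'}\ne\emptyset$, including $y=y'$.

Start with $Z:=Y$ and repeat the following while $|Z|>2^{-h}L^N$.
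Choose an inclusion-maximal $I\subseteq[N]$ such that some value of $y_I$ is shared by at least $(2/L)^{|I|}|Z|$ elements $y\in Z$; the empty set has this property.
Remove the set $Y'$ of all elements with this value from $Z$, and call it a \emph{piece}.
The elements left in $Z$ at the end are the exceptional ones.

For each piece,
\[
 L^{N-|I|}\ge|Y'|>(2/L)^{|I|}2^{-h}L^N,
\]
so $|I|<h$.
By maximality, for every nonempty $J\subseteq[N]\setminus I$, each value of $y_J$ occurs in at most a $(2/L)^{|J|}$ fraction of $Y'$.

Fix a piece and a point $\xi\in\{0,1\}^N$, and let $c$ be a uniformly random table.
Regard $(j,l)\in[N]\times[L]$ as chosen if $c_{j,l}=\xi_j$, and put $S_y:=\{(j,y_j):j\notin I\}$ for $y\in Y'$.
Grouping the pairs $(y,y')$ by the set $J$ of coordinates outside $I$ on which they agree, we obtain
\[
 \frac{\overline\Delta}{(\mathbb EX)^2}\le\sum_{\emptyset\ne J\subseteq[N]\setminus I}2^{|J|}\Big(\frac2L\Big)^{|J|}\le\Big(1+\frac4L\Big)^N-1\le\frac8{N^2}.
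\]
Hence, with probability at least $1-e^{-N^2/16}$, there is a $y'\in Y'$ such that $c[y']$ agrees with $\xi$ outside $I$.
Call $c$ exceptional if this fails for some piece and some $\xi$.
There are at most $L^N$ pieces, so for large $N$ the fraction of exceptional tables is at most $(2L)^Ne^{-N^2/16}\le2^{-N}\le2^{-h}$.

Finally, let $y$ lie in a piece $Y'$ with index set $I$, let $c$ be non-exceptional, and let $\xi_I=c[y]_I$.
Take $y'\in Y'$ such that $c[y']$ agrees with $\xi$ outside $I$.
Since $y'_I=y_I$, we have $c[y']=\xi$. \qed

\end{document}
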